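# MWKDE: Minimax Window Kernel Density Estimator and the Exact Risk of Dynamic Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ding and Shahrampour bounded the asymptotic mean integrated squared error (MISE) of sliding window kernel density estimators and designed TAKDE by minimizing that bound. Mazzetto and Upfal later found the minimax rate under regular drift, up to constant factors. We determine the minimax MISE over all estimators with its exact constant. The result covers every dimension, every Sobolev smoothness, and every convex, downward closed constraint on the squared distances between the densities. A sliding window estimator has MISE at most a variational quantity $\mathcal R$ at all sample sizes, and $\mathcal R$ never exceeds the TAKDE bound. Conversely, no estimator achieves less than $(1-o(1))\mathcal R$ as $\mathcal R\to0$, uniformly in the number of batches, their sizes and the drift constraint. For a quadratic variation budget we give the constant and the kernels in closed form. We also construct one estimator that attains the exact constant under unknown smoothness and unknown gradual drift, even with one observation per time step.

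## 1 Introduction

This paper studies the estimation of the present density of a data stream whose distribution changes over time. A typical example is the size distribution of nanoparticles in a microscope video [1]. Such problems have three features. (1) No parametric model is available. (2) Each frame supplies few points, so older frames must be used. (3) Older frames come from different densities. We ask how small the error can be made under these conditions.

The usual method averages kernel estimators over a sliding window. The main theorem of [1] bounds the asymptotic MISE of this average as the batch sizes grow. Its bias terms carry a factor $2T-1$, where $T$ is the window length, and no lower bound is given. The follow-up [2] computes the exact MISE when both the kernel and the densities are Gaussian. The closest minimax result is [3]. For univariate smooth densities, one observation per step, and a monotone drift sequence with bounded consecutive ratios, it finds the minimax risk up to constant factors. For related learning problems, [4], [5] choose the window from the data, and [6] bounds the excess risk of weighted estimators.

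A separate line of work studies exact constants and the optimality of linear estimators. Pinsker's theorem [7] and its density versions [8], [9] give the exact constant without drift. For Gaussian observations, [10] shows that linear estimators are minimax over intersections of ellipsoids up to a logarithmic factor, which grows with the number of ellipsoids. For high-dimensional means of neighbouring tasks, [11] obtains asymptotically minimax convex combinations. In a stream, the number of constraints grows with the window while every batch may stay small. To our knowledge, the exact constant in this setting was not known.

In this paper, we prove the following.

- A sliding window estimator, which we call the minimax window kernel density estimator (MWKDE), satisfies a finite-sample MISE bound $\mathcal R$ (Theorem 1). This bound is never larger than that of [1], and it can be smaller by a power of $T$.
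- The value $\mathcal R$ is the exact asymptotic minimax risk over all estimators, uniformly in $T$, the batch sizes and the drift constraint (Theorem 2). This replaces the constant factors of [3] by $1+o(1)$ and needs no monotonicity or regularity of the drift.
- Under a quadratic variation budget, exponential forgetting at a frequency-dependent rate is asymptotically minimax, with an explicit constant (Corollary 3).
- For the standard models of gradual drift, the exact constant is attained without knowing the smoothness or the drift (Theorem 4 and Corollary 7).

Section 2 sets up the problem. Section 3 proves the bounds and constructs the estimators. Section 4 compares them with earlier guarantees, and Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Sliding Window Estimation: A Brief Overview

We index batches by their age $i=0,\dots,T-1$, so batch $0$ is the current one. Batch $i$ consists of $n_i\ge1$ points $x^{(i)}_j\in\mathbb R^d$ with density $p_i$, and all points are independent. Put $N_i=n_0+\dots+n_i$, $N_{-1}=0$ and $N=N_{T-1}$.

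Write $\varphi_f(\omega)=\int e^{\mathrm i\omega\cdot x}f(x)\,dx$ and $d\nu=d\omega/(2\pi)^d$. Define $c_d$ by $\nu\{|\omega|\le W\}=c_dW^d$. The symbol $\|\cdot\|$ denotes the $L^2$ norm, taken with $dx$ in space and $d\nu$ in frequency. The Sobolev seminorm of order $\beta>0$ is $|f|_\beta=\||\omega|^\beta\varphi_f\|$. For $d=1$, we have $|f|_2=\|f''\|$.

The error of an estimator is $\mathrm{MISE}(\hat h)=\mathbb E\|\hat h-p_0\|^2$. A sliding window estimator has the form
$$
\hat h(x)=\sum_{i=0}^{T-1}\frac1{n_i}\sum_{j=1}^{n_i}K_i(x-x_j^{(i)}),\qquad K_i\in L^2. \tag{1}
$$
Let $\kappa_i=\varphi_{K_i}$ and $\theta_i=\varphi_{p_i}$. Since $e^{\mathrm i\omega\cdot x^{(i)}_j}$ has variance at most one, Plancherel's identity gives
$$
\mathrm{MISE}(\hat h)\le \mathcal E(\kappa,\theta):=\Big\|\theta_0-\sum_i\kappa_i\theta_i\Big\|^2+\sum_i\frac{\|\kappa_i\|^2}{n_i}. \tag{2}
$$

The estimator of [1] has $d=1$ and $K_i=\alpha_i\sigma_i^{-1}K(\cdot/\sigma_i)$. Here $\alpha$ is a probability vector, and $K$ is a bounded symmetric density with second moment $\mu_2$. With $\Delta_i=\|p_i-p_0\|$ and $L_i=\|p_i''\|$, Theorem 1 of [1] bounds its asymptotic MISE by
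$$
\sum_i\frac{\alpha_i^2\|K\|^2}{n_i\sigma_i}+(2T-1)\sum_i\alpha_i^2\Big(\Delta_i^2+\tfrac14\mu_2^2\sigma_i^4L_i^2\Big). \tag{3}
$$

### 2.2 Problem Formulation

**Assumption 1.** The densities are square integrable and satisfy $|p_i|_\beta\le L_i$, where $L_i\in(0,\infty]$ and $L_0<\infty$.

**Assumption 2.** The matrix $(\|p_i-p_j\|^2)_{i,j}$ belongs to a set $\mathcal D$. This is a nonempty convex set of symmetric nonnegative matrices with zero diagonal. It contains every such matrix that lies entrywise below one of its members.

Assumption 2 includes the following models and their intersections.

- *Profile models:* $\|p_i-p_0\|\le\Delta_i$, with $\Delta_0=0$. This is the information used in (3).
- *Step models:* only consecutive distances are constrained. Examples are $\|p_i-p_{i-1}\|\le\delta$ and $\sum_i\|p_i-p_{i-1}\|^2\le V^2$.
- *Hölder and seasonal models:* $\|p_i-p_j\|\le\delta|i-j|^\alpha$, or $\|p_i-p_{i+P}\|\le\delta$ for a period $P$.

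Let $\mathcal P$ be the set of density sequences satisfying both assumptions. The minimax risk is
$$
\mathcal M=\inf_{\hat h}\sup_{\mathcal P}\mathrm{MISE}(\hat h),
$$
where the infimum is over all estimators, including nonlinear and randomized ones. We address three problems.

**Problem 1.** Which kernels should be used in (1)?

**Problem 2.** Can an estimator outside the family (1) do better?

**Problem 3.** Can $\mathcal M$ be attained when $\beta$, $L_i$ and $\mathcal D$ are unknown?

## 3 Algorithm Design

We first derive the upper bound and the kernels that achieve it. We then prove the matching lower bound, solve one model explicitly, and give a data-driven algorithm.

### 3.1 Mean Integrated Squared Error Upper Bound

Call $a=(a_0,\dots,a_{T-1})\in L^2(\nu;\mathbb C^T)$ *admissible* if
$$
\||\omega|^\beta a_i\|\le L_i\ \text{ for all } i,\qquad (\|a_i-a_j\|^2)_{i,j}\in\mathcal D. \tag{4}
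$$
The Fourier transform of any sequence in $\mathcal P$ is admissible. For real $a$, define
$$
S(a)=\sum_in_ia_i^2,\qquad F(a)=\frac{a_0^2}{1+S(a)},\qquad
\mathcal R=\sup_{a\text{ real, admissible}}\int F(a(\omega))\,d\nu. \tag{5}
$$
Splitting the integral at $|\omega|=1$ shows that $\mathcal R\le c_d/n_0+L_0^2<\infty$.

We use four elementary facts about real $a$.

**Shrinking.** Multiplying $a$ by a scalar function with values in $[-1,1]$ preserves admissibility. Also, $t^2F(a)\le F(ta)\le F(a)$ for $|t|\le1$.

**Clipping.** Change the sign of $a(\omega)$ so that $a_0\ge0$, and project each $a_i$ onto $[0,a_0]$. This increases no $|a_i|$ and no $|a_i-a_j|$. It therefore preserves admissibility and does not decrease $F$. In particular, for $i\ge1$, a bound $L_i\ge L_0$ can be replaced by $\infty$ without changing $\mathcal R$.

**Weak duality.** Apply Cauchy–Schwarz to $a_0=(a_0-\sum_i\kappa_ia_i)+\sum_i(\kappa_i/\sqrt{n_i})(\sqrt{n_i}a_i)$. For every real $\kappa$, this gives
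$$
\int F(a)\,d\nu\le\mathcal E(\kappa,a). \tag{6}
$$

**Averaging.** Let $\operatorname{avg}$ denote an average with respect to a probability measure, and let $g$ be a square integrable real scalar. Put $\bar g=(\operatorname{avg}g^2)^{1/2}$ and $b=\operatorname{avg}(ga)/\bar g$, with $b=0$ if $\bar g=0$. Then, by Cauchy–Schwarz,
$$
\operatorname{avg}(ga,g^2)=(\bar gb,\bar g^2),\qquad (c\cdot b)^2\le\operatorname{avg}(c\cdot a)^2\quad\text{for all }c\in\mathbb R^T. \tag{7}
$$

The next lemma allows a general observation matrix, which we need in Section 3.4. Duality between linear risk and Gaussian Bayes risk is classical [7], [10]. Here a single direction $a(\omega)$ suffices at each frequency, in the spirit of the hardest one-dimensional subproblems of [12].

**Lemma 1.** Let $H$ be a real matrix with $T$ columns. Replace $|\omega|^\beta$ in (4) by an even measurable function $\rho\ge0$, and suppose that
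$$
\mathcal R_{H,\rho}:=\sup_{a\text{ real, admissible}}\int\frac{a_0^2}{1+|Ha|^2}\,d\nu<\infty .
$$
Then there is a real, even, vector-valued $\lambda\in L^2(\nu)$ such that every complex admissible $\theta$ satisfies
$$
\|\theta_0-\lambda\cdot H\theta\|^2+\|\lambda\|^2\le\mathcal R_{H,\rho}. \tag{8}
$$
If $\rho$ is constant on each cell of a countable partition into sets of finite positive measure, then so is $\lambda$.

*Proof.* Let $\mathcal C$ be the set of pairs $(w,y)=(ga,g^2)$, where $a$ is real and admissible, $g\in L^2$ is real, and $Hw\in L^2$. By (7) and Assumption 2, $\mathcal C$ is convex. Define
$$
G(w,y)=\int(2w_0-y-|Hw|^2)\,d\nu .
$$
The integrand equals $2ga_0-g^2(1+|Ha|^2)$. It is largest at $g=a_0/(1+|Ha|^2)$, and this choice gives a pair in $\mathcal C$. Hence $\sup_{\mathcal C}G=\mathcal R_{H,\rho}$.

For two pairs in $\mathcal C$ and $0<t<1$, evaluating $G$ at their convex combination gives
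$$
(1-t)G(w',y')+tG(w,y)+t(1-t)\|Hw-Hw'\|^2\le\mathcal R_{H,\rho}.
$$
Take a maximizing sequence $(w^k,y^k)$. With $t=1/2$, the inequality shows that $Hw^k$ is Cauchy in $L^2$. Call its limit $\lambda$. Now substitute $(w',y')=(w^k,y^k)$, let $k\to\infty$, cancel $(1-t)\mathcal R_{H,\rho}$, divide by $t$, and let $t\to0$. We obtain
$$
G(w,y)+\|Hw-\lambda\|^2\le\mathcal R_{H,\rho}\qquad\text{for all }(w,y)\in\mathcal C. \tag{9}
$$

Thus every maximizing sequence has the same limit $\lambda$. Reflecting a maximizing sequence shows that $\lambda$ is even. If $\rho$ is constant on cells, average a maximizing sequence over each cell. The result stays in $\mathcal C$ by (7), and $G$ does not decrease by Jensen's inequality. So $\lambda$ is constant on cells.

Finally, let $\theta$ be admissible. Let $A$ be a set of finite measure on which $\theta$ and $\lambda$ are bounded, and put $q=(\theta_0-\lambda\cdot H\theta)\mathbf 1_A$. Take $g=|q|$ and $a=\operatorname{Re}(\bar q\theta)/|q|$, with $a=0$ where $q=0$. Since $|c\cdot a|\le|c\cdot\theta|$ for real $c$, the function $a$ is admissible. For this pair, $w_0-\lambda\cdot Hw=|q|^2=y$. The left side of (9) is therefore $\|q\|^2+\|\lambda\|^2$. Letting $A$ increase to $\mathbb R^d$ proves (8). ∎

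**Theorem 1.** Under Assumptions 1–2, there are real symmetric kernels $K_i$, depending only on $(n_i)$, $\beta$, $(L_i)$ and $\mathcal D$, such that the estimator (1) satisfies
$$
\sup_{\mathcal P}\mathrm{MISE}(\hat h)\le\mathcal R .
$$
Their Fourier transforms are the $L^2$ limits of $n_ia_0a_i/(1+S(a))$ along any maximizing sequence in (5).

*Proof.* Apply Lemma 1 with $H=\operatorname{diag}(\sqrt{n_i})$ and $\rho=|\omega|^\beta$. Put $\kappa_i=\sqrt{n_i}\lambda_i$. Then the left side of (8) is $\mathcal E(\kappa,\theta)$, and (2) gives the bound. The limit formula follows from (9) with $g=a_0/(1+S(a))$. ∎

This estimator is MWKDE.

**Remark 1.** The kernels may take negative values. Projection onto the closed convex set $\{h\in L^2:h\ge0,\ \int h\le1\}$ does not increase the error. Any missing mass can then be spread over a large ball at arbitrarily small cost.

### 3.2 Minimax Lower Bound

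**Theorem 2.** Fix $\epsilon\in(0,1)$, $\Gamma\ge1$ and $B>0$. There is $\eta>0$, depending only on $\epsilon,\Gamma,B,\beta,d$, with the following property. For every $T$, all batch sizes, every $\mathcal D$, and all bounds with $L:=\min_iL_i\ge L_0/\Gamma$,
$$
(1-\epsilon)\min\{\mathcal R,\ \eta L^{2d/(2\beta+d)}\}\ \le\ \mathcal M\ \le\ \mathcal R. \tag{10}
$$
The same holds if $\mathcal P$ is restricted to densities bounded by $BL^{2d/(2\beta+d)}$.

For fixed $L$ and $\Gamma$, it follows that $\mathcal M\to0$ if and only if $\mathcal R\to0$, and in that case
$$
\mathcal M=(1+o(1))\,\mathcal R .
$$
So the constant is exact whenever uniformly consistent estimation is possible.

The proof follows Pinsker's use of a Gaussian prior [7] and the approach to exact constants through the van Trees inequality [13]. The additional difficulty is uniformity in $T$. We drive all $T$ densities by the same Gaussian variables, grouped into a bounded number of frequency shells. A bounded number of events then enforces all the constraints.

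*Proof.* The upper bound is Theorem 1. It suffices to prove the lower bound with $1-23\epsilon$ in place of $1-\epsilon$, for $\epsilon<1/23$.

Fix a $C^\infty$ density $f$ on $\mathbb R^d$, supported in $Q=[0,1]^d$, with $f\le1+\epsilon$. The dilation $p\mapsto s^dp(s\,\cdot)$ multiplies $\mathcal M$, $\mathcal R$, $\mathcal D$, sup norms and $L^{2d/(2\beta+d)}$ by $s^d$. We may therefore take $L$ to be a constant so large that $|f|_\beta\le\epsilon L$ and $BL^{2d/(2\beta+d)}\ge2$.

Let $0<r<\mathcal R$. We show that $\mathcal M\ge(1-23\epsilon)r$ when $r$ is small enough. All constants, and all $O(\cdot)$ and $o(\cdot)$ terms as $r\to0$, depend only on $\epsilon,\Gamma,B,\beta,d$.

*Step 1: reduction to finitely many shells.* By shrinking, there is a real admissible $a$ with $\int F(a)\,d\nu=r$. Wherever $S(a)>1/\epsilon$, multiply $a$ by $(\epsilon S(a))^{-1/2}$. There, $F$ changes from $a_0^2/(1+S)$ to $a_0^2/((1+\epsilon)S)$, so it decreases by a factor of at most $1+\epsilon$. Afterwards $a_0^2\le(1+1/\epsilon)F(a)$ everywhere. Clipping then gives an admissible $a$ with
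$$
0\le a_i\le a_0,\qquad \|a_0\|^2\le2r/\epsilon,\qquad \int F(a)\,d\nu\ge(1-\epsilon)r .
$$

Let $\psi_1,\psi_2,\dots$ be the nonconstant real trigonometric orthonormal functions on $Q$. Order them by the length of their frequencies $\xi_k\in2\pi\mathbb Z^d$. Then $|\psi_k|\le\sqrt2$, and counting lattice points gives $c_d|\xi_k|^d/k\to1$.

Put $v=\lfloor c\,r^{-d/(2\beta)}\rfloor$, with a constant $c>0$ chosen below. For $m\ge1$, define
$$
A_m=\{(m-1)v\le c_d|\omega|^d<mv\},\qquad \mathcal I_m=\{mv+1,\dots,(m+1)v\},
$$
and $\Omega_m=\max_{k\in\mathcal I_m}|\xi_k|$. Note that $\nu(A_m)=|\mathcal I_m|=v$. For $k\in\mathcal I_m$ and $\omega\in A_m$ we have $k\le c_d|\omega|^d+2v$. For large $v$, it follows that
$$
\Omega_m^{2\beta}\le(1+\epsilon)|\omega|^{2\beta}+C_1v^{2\beta/d}\qquad(\omega\in A_m),
$$
where $C_1$ depends only on $\epsilon,\beta,d$. Choose $c$ so that $C_1v^{2\beta/d}\cdot2r/\epsilon\le\epsilon L^2$.

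The shells with $m>M$ contribute at most $L_0^2(Mv/c_d)^{-2\beta/d}$ to $\int F(a)\,d\nu$. This is at most $\epsilon r$ for a constant $M$. From now on, $m\le M$.

Apply (7) on $A_m$ with $g=a_0/(1+S(a))$. This gives a vector $b_m=(b_{mi})_i$ with $0\le b_{mi}\le b_{m0}$. By Jensen's inequality,
$$
F(b_m)\ge2\bar gb_{m0}-\bar g^2-S(\bar gb_m)\ge\operatorname{avg}\big(2ga_0-g^2-S(ga)\big)=\operatorname{avg}F(a).
$$
Together with (7), this yields
$$
v\sum_mF(b_m)\ge(1-2\epsilon)r,\qquad v\sum_mb_{m0}^2\le2r/\epsilon, \tag{11}
$$
$$
v\sum_m\Omega_m^{2\beta}b_{mi}^2\le(1+2\epsilon)L_i^2,\qquad
\Big(v\sum_m(b_{mi}-b_{mj})^2\Big)_{i,j}\in\mathcal D. \tag{12}
$$

*Step 2: the prior.* Let $Z_k$, for $k\in\bigcup_m\mathcal I_m$, be independent standard normal variables. Put $\tau=1-6\epsilon$ and
$$
U_m=\sum_{k\in\mathcal I_m}Z_k\psi_k,\qquad u_i=\tau\sum_mb_{mi}U_m .
$$
Choose a smooth $\chi$ with $|\chi|\le\epsilon/2$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le\epsilon/4$. Define
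$$
p_i=f\cdot\Big(1+\chi(u_i)-\int f\chi(u_i)\Big).
$$
For every value of $Z$, this is a density with $(1-\epsilon)f\le p_i\le(1+\epsilon)f\le2$.

Let $E$ be the event that, for all $m\le M$,
$$
\sum_{k\in\mathcal I_m}Z_k^2\le(1+\epsilon)v,\qquad b_{m0}\|U_m\|_\infty\le\frac{\epsilon}{4M}.
$$
The first condition fails with probability exponentially small in $v$.

For the second, fix an integer $q>1+d/(2\beta)$. The trigonometric polynomial $U_m^q$ has $O(v)$ terms. Cauchy–Schwarz on its coefficients gives $\|U_m\|_\infty^{2q}\le O(v)\int_QU_m^{2q}$. Each $U_m(x)$ is centered Gaussian with variance at most $2v$. By (11),
$$
\mathbb E\big(b_{m0}\|U_m\|_\infty\big)^{2q}=O\big(v(vb_{m0}^2)^q\big)=O(r^{q-d/(2\beta)})=o(r).
$$
Markov's inequality now gives $\Pr(E^c)=o(r)$.

*Step 3: on $E$, the sequence belongs to $\mathcal P$.* On $E$ we have $|u_i|\le\epsilon/4$, so $\chi(u_i)=u_i$ for every $i$. Write $\operatorname{Var}_f$ for variance under $f$. Then
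$$
\|p_i-p_j\|^2\le(1+\epsilon)\operatorname{Var}_f(u_i-u_j)\le(1+\epsilon)^2\!\int_Q(u_i-u_j)^2\le\tau^2(1+\epsilon)^3v\sum_m(b_{mi}-b_{mj})^2 .
$$
Since $\tau^2(1+\epsilon)^3\le1$, Assumption 2 follows from (12).

For smoothness, write $u_i=\sum_\xi c_\xi e^{-\mathrm i\xi\cdot x}$ and $[u_i]^2=\sum_\xi|\xi|^{2\beta}|c_\xi|^2$. By (12), $[u_i]\le\tau(1+2\epsilon)L_i$ on $E$. We split
$$
|\omega|^\beta\varphi_{fu_i}(\omega)=\sum_\xi|\xi|^\beta c_\xi\varphi_f(\omega-\xi)+\sum_\xi(|\omega|^\beta-|\xi|^\beta)c_\xi\varphi_f(\omega-\xi).
$$
The first sum is the Fourier transform of $f\sum_\xi|\xi|^\beta c_\xi e^{-\mathrm i\xi\cdot x}$. Its norm is at most $(1+\epsilon)[u_i]$.

For the second sum, use $|t^\beta-1|\le C_\beta|t-1|(1+|t-1|)^\beta$, valid for $t\ge0$, at $t=|\omega|/|\xi|$. For $|\xi|\ge1$, this gives
$$
\big||\omega|^\beta-|\xi|^\beta\big|\le C_\beta|\xi|^{\beta-1}(1+|\omega-\xi|)^{\beta+1}.
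$$
The function $\Phi(\omega)=C_\beta(1+|\omega|)^{\beta+1}|\varphi_f(\omega)|$ decays rapidly. All frequencies of $u_i$ have length at least $|\xi_{v+1}|$, which tends to infinity. By Cauchy–Schwarz, the squared norm of the second sum is at most
$$
|\xi_{v+1}|^{-2}\Big(\sup_\omega\sum_{\xi\in2\pi\mathbb Z^d}\Phi(\omega-\xi)\Big)\Big(\int\Phi\,d\nu\Big)[u_i]^2=o(1)[u_i]^2 .
$$
For small $r$, we conclude that
$$
|p_i|_\beta\le2|f|_\beta+(1+2\epsilon)[u_i]\le\big(2\epsilon+\tau(1+2\epsilon)^2\big)L_i\le L_i .
$$

*Step 4: the Bayes risk.* Take any estimator $\hat h$. Set it to zero outside $Q$ and clip it to $[0,2]$ on $Q$. For every $Z$, this does not increase the loss, and the loss is now at most $4$.

For $k\in\mathcal I_m$, put $\vartheta_k=\int_Qp_0\psi_k$ and $\hat\vartheta_k=\int_Q\hat h\psi_k$. Let $\partial_k=\partial/\partial Z_k$, and let $\mathcal J_k$ be the Fisher information of the whole sample about $Z_k$. The van Trees inequality states that
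$$
\mathbb E(\hat\vartheta_k-\vartheta_k)^2\ge\frac{(\mathbb E\,\partial_k\vartheta_k)^2}{1+\mathbb E\mathcal J_k}. \tag{13}
$$
To check it here, let $\pi$ be the joint density of $Z$ and the data. Integration by parts gives $\mathbb E\,\partial_k\vartheta_k=\mathbb E[(\hat\vartheta_k-\vartheta_k)\partial_k\log\pi]$. There is no boundary term, because all factors except the Gaussian prior density are bounded. Since $\mathbb E(\partial_k\log\pi)^2=1+\mathbb E\mathcal J_k$, Cauchy–Schwarz gives (13).

We have
$$
\partial_kp_i=\tau b_{mi}f\cdot\Big(\chi'(u_i)\psi_k-\int f\chi'(u_i)\psi_k\Big).
$$
Therefore, for every $Z$,
$$
\mathcal J_k=\sum_in_i\int_{f>0}\frac{(\partial_kp_i)^2}{p_i}\le\tau^2\frac{1+\epsilon}{1-\epsilon}S(b_m)\le S(b_m).
$$

Also, $\partial_k\vartheta_k=\tau b_{m0}\operatorname{Cov}_f(\chi'(u_0)\psi_k,\psi_k)$. This has absolute value at most $2b_{m0}$, and on $E$ it equals $\tau b_{m0}\operatorname{Var}_f\psi_k$. Since $\int_Q(1-f)_+=\int_Q(f-1)_+\le\epsilon$,
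$$
\operatorname{Var}_f\psi_k\ge1-2\epsilon-8\epsilon^2\ge1-3\epsilon .
$$
Hence $\mathbb E\,\partial_k\vartheta_k\ge(1-10\epsilon)b_{m0}$ for small $r$.

Bessel's inequality, (13) and (11) show that the Bayes risk is at least
$$
(1-10\epsilon)^2\,v\sum_mF(b_m)\ge(1-22\epsilon)r .
$$
The event $E^c$ contributes at most $4\Pr(E^c)=o(r)$. On $E$, the sequence lies in $\mathcal P$ and is bounded by $2$. So the worst-case risk over such sequences is at least $(1-23\epsilon)r$, for all $r<\mathcal R$ below a constant $r_0$. Letting $r$ increase to $\min\{\mathcal R,r_0\}$ proves (10). ∎

### 3.3 Bandwidth and Weight Generator

We now solve the quadratic variation model. Suppose that $n_i=n$, $L_i\ge L_0=L$, and
$$
\sum_{i\ge1}\|p_i-p_{i-1}\|^2\le V^2,\qquad V>0 .
$$
For $u\in[0,1]$, let $z(u)=(1+\sqrt{1+8u})/4$, so that $u=z(2z-1)$. Define
$$
I=\int_0^1\big[z(1-z)^3\big](t^{2\beta/d})\,dt,\qquad
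W=\Big(\frac{\beta^2nL^4}{d^2c_dIV^2}\Big)^{\frac1{4\beta+d}},\qquad
\gamma=2V\sqrt{\frac{n}{c_dW^dI}} .
$$
Put $u=(|\omega|/W)^{2\beta}$. For $|\omega|<W$, let $z=z(u)$ and
$$
s=\frac{\gamma z(1-z)}2,\qquad
\kappa_i(\omega)=2(1-z)\Big[(1-e^{-s})e^{-si}+\frac{e^{-sT}}T\Big]. \tag{14}
$$
Set $\kappa_i=0$ for $|\omega|\ge W$.

**Corollary 3.** Let
$$
\mathcal R^*=\frac{4\beta+d}{d}\,L^{\frac{2d}{4\beta+d}}\Big(\frac{d^2c_dI\,V^2}{\beta^2n}\Big)^{\frac{2\beta}{4\beta+d}} .
$$
Then
$$
\frac{\mathcal R^*}{1+\gamma}\le\mathcal R\le\Big(1+\frac1{2I\gamma T}\Big)\mathcal R^*,
$$
and the right side also bounds the MISE of the kernels (14). In particular, if $n$ and $L$ are fixed, $V\to0$ and $\gamma T\to\infty$, then $\mathcal M\sim\mathcal R^*$ and (14) is asymptotically minimax.

*Proof.* Put $v=c_dW^d$ and $A=\gamma vI/n$. The definitions give
$$
4V^2/\gamma=A,\qquad L^2W^{-2\beta}=\tfrac d{2\beta}A,\qquad \mathcal R^*=\big(2+\tfrac d{2\beta}\big)A .
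$$
Since $\frac{d}{du}[z(1-z)^3]=-(1-z)^2$, integration by parts gives the second of the identities
$$
\int_{|\omega|<W}z(1-z)^3\,d\nu=vI,\qquad\int_{|\omega|<W}u(1-z)^2\,d\nu=\tfrac d{2\beta}vI. \tag{15}
$$
We also use $\sum_{i\ge1}e^{-2si}\le1/(2s)$ and $(1-e^{-s})^2\sum_{i\ge0}e^{-2si}=\tanh(s/2)\le s/2$.

For the upper bound, let $\theta$ be admissible and $0<|\omega|<W$. The tail sums of (14) are
$$
\Lambda_i=\sum_{k\ge i}\kappa_k=2(1-z)\big(e^{-si}-ie^{-sT}/T\big)\in[0,\,2(1-z)e^{-si}].
$$
Summation by parts gives
$$
\theta_0-\sum_i\kappa_i\theta_i=(2z-1)\theta_0+\sum_{i\ge1}\Lambda_i(\theta_{i-1}-\theta_i).
$$
Moreover,
$$
\frac{(2z-1)^2}u+\frac\gamma4\sum_{i\ge1}\Lambda_i^2\le\frac{2z-1}z+\frac{1-z}z=1 .
$$
By Cauchy–Schwarz, the squared bias at $\omega$ is at most $u|\theta_0|^2+\frac4\gamma\sum_i|\theta_i-\theta_{i-1}|^2$. This also holds for $|\omega|\ge W$, where $u\ge1$. Its integral is at most $(1+\frac d{2\beta})A$.

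Next, $\sum_i\kappa_i^2\le\gamma z(1-z)^3+1/T$ on the ball. So the variance term of (2) is at most $A+v/(nT)=A+A/(I\gamma T)$. As $A\le\mathcal R^*/2$, both upper bounds follow from (2) and (6).

For the lower bound, take $a_i=\sqrt{\gamma/n}\,(1-z)e^{-si}$ on the ball and zero outside it. By (15), $\||\omega|^\beta a_0\|=L$ and $\sum_i\|a_i-a_{i-1}\|^2\le\gamma^2vI/(4n)=V^2$. Thus $a$ is admissible. Also,
$$
1+S(a)\le1+\gamma(1-z)^2\Big(1+\frac1{2s}\Big)\le\frac{1+\gamma}z .
$$
Hence $F(a)\ge\gamma z(1-z)^2/(n(1+\gamma))$. Since $z(1-z)^2=u(1-z)^2+2z(1-z)^3$, (15) gives $\int F(a)\,d\nu\ge\mathcal R^*/(1+\gamma)$.

Finally, $\gamma\to0$ and $\mathcal R^*\to0$ as $V\to0$, so Theorem 2 gives the last claim. ∎

**Remark 2.** In the setting of [1], where $d=1$ and $\beta=2$, numerical quadrature gives $I\approx0.0392$ and
$$
\mathcal R^*\approx0.69\,L^{2/9}(V^2/n)^{4/9}.
$$
The forgetting rate $s$ falls from $\gamma/8$ at frequency zero to $0$ at the cutoff. Thus (14) estimates the coarse shape from recent data and fine detail from a longer history.

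### 3.4 Data-Driven Algorithm

For Problem 3, we build a small linear space that contains a nearly minimax estimator. We then estimate the projection of $p_0$ onto this space from held-out points.

The ingredients are known: weakly geometric blocks [14], linear aggregation [15], the median of means [16], and Lepski's method in its interval form [17], [18]. Choosing a validation window under drift also appears in [5]. What needs proof is that blocking in both time and frequency preserves the constant in $\mathcal R$.

**Algorithm 1 (Adaptive MWKDE).**

**Input:** The points $X_1,\dots,X_N$, newest first, with $N\ge8$. Set $\ell=\log N$, $\epsilon=1/\ell$ and $J=\lceil16\ell\rceil$. Hold out each point independently with probability $\epsilon$.

1. **Window generator.** Put $j_0=0$ and $j_{b+1}=\min\{N,\lfloor(1+\epsilon)j_b\rfloor+1\}$, until $N$ is reached. Form the blocks $\mathcal T_b=\{j_b+1,\dots,j_{b+1}\}$.

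2. **Kernel generator.** For $k\in\mathbb Z$, let $A_k=\{(1+\epsilon)^k\le|\omega|<(1+\epsilon)^{k+1}\}$, and let $\Psi_k$ have Fourier transform $\mathbf 1_{A_k}$. Retain the shells that meet $\{1/N\le|\omega|\le N\}$. Compute an orthonormal basis of the span $\mathcal S$ of the functions
$$
f_{kb}=\sum_{j\in\mathcal T_b,\ j\text{ not held out}}\Psi_k(\cdot-X_j).
$$

3. **Weight generator.** For each basis function $e$, put $C_0=[-\sqrt\ell,\sqrt\ell]$. For each $m\ge1$ for which there are enough points, split the newest $Jm$ held-out points into $J$ consecutive groups of size $m$. Let $C_m$ be the closed interval of radius $3\sqrt{\ell/m}$ around the median of the group means of $e$. Let $\hat\mu_e$ be the midpoint of the last nonempty intersection $C_0\cap\dots\cap C_m$.

**Output:** $\hat h=\sum_e\hat\mu_e\,e$.

Let $m_*$ be the largest $m\le N$ such that the densities of $X_1,\dots,X_m$ all lie within $L^2$ distance $m^{-1/2}$ of $p_0$.

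**Theorem 4.** Let $\mathcal D$ be any step model or any profile model with nondecreasing $\Delta_i$, and let $L_i\ge L_0$. For every sequence in $\mathcal P$ with $\max_i\|p_i\|_\infty\le\ell$, Algorithm 1 satisfies
$$
\mathrm{MISE}(\hat h)\le\frac{(1+1/\ell)^{2\beta+1}}{1-1/\ell}\,\mathcal R+L_0^2N^{-2\beta}+\frac{C\ell^7}{m_*}, \tag{16}
$$
where $C$ is an absolute constant.

*Proof.* By clipping, we may take $L_i=\infty$ for $i\ge1$. With $\mu_e=\int p_0e$, orthogonality gives
$$
\|\hat h-p_0\|^2=\operatorname{dist}(p_0,\mathcal S)^2+\sum_e(\hat\mu_e-\mu_e)^2. \tag{17}
$$

*Step 1: blocking in time.* Let $i(j)$ be the batch of $X_j$, and define
$$
(Ha)_b=|\mathcal T_b|^{-1/2}\sum_{j\in\mathcal T_b}a_{i(j)}.
$$
Let $\bar a_j$ be the mean of $a_{i(\cdot)}$ over the block containing $j$. Then $|Ha|^2=\sum_j\bar a_j^2$. For $1\le j\le N$, the largest block endpoint $j^-\le j$ satisfies $j\le(1+\epsilon)j^-$.

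We claim that for every real admissible $a$, there is a real admissible $\tilde a$ with
$$
\tilde a_0^2=a_0^2,\qquad S(\tilde a)\le(1+\epsilon)|Ha|^2. \tag{18}
$$

In a profile model, put
$$
\tilde a_i=\frac1{n_i}\int_{N_{i-1}}^{N_i}\bar a_{\lceil t/(1+\epsilon)\rceil}\,dt .
$$
The indices in this integral are at most $N_i^-$. So $\tilde a_i$ is a convex combination of $a_0,\dots,a_i$, with coefficients independent of $\omega$. Hence $\tilde a_0=a_0$ and $\|\tilde a_i-a_0\|\le\Delta_i$. Each index is used on an interval of length at most $1+\epsilon$, so Jensen's inequality gives (18).

In a step model, change signs so that $a_0\ge0$, and put $\tilde a_i=\min_{k\le i}(a_k)_+$. Then $|\tilde a_i-\tilde a_{i-1}|\le|a_i-a_{i-1}|$, so $\tilde a$ is admissible. Fix $\omega$ and $t>0$. The sample indices at which $\tilde a_{i(\cdot)}>t$, if there are any, form an initial segment $\{1,\dots,j\}$. The block means exceed $t$ on the first $j^-\ge j/(1+\epsilon)$ indices. Integrating these counts against $2t\,dt$ gives (18).

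*Step 2: approximation error.* Let $\rho=(1+\epsilon)^{k\beta}$ on $A_k$, so that $\rho\le|\omega|^\beta\le(1+\epsilon)^\beta\rho$. If $a$ is admissible for $\rho$, then $(1+\epsilon)^{-\beta}a$ satisfies (4). Together with (18), this gives
$$
\mathcal R_{H,\rho}\le(1+\epsilon)^{2\beta+1}\mathcal R .
$$
The true $\theta$ is admissible for $\rho$. Lemma 1 supplies $\lambda$ with constant value $(\lambda_{kb})_b$ on each $A_k$. Summing over the retained shells, put
$$
\tilde h=\frac1{1-\epsilon}\sum_{k,b}\lambda_{kb}|\mathcal T_b|^{-1/2}f_{kb}\in\mathcal S .
$$
On these shells, $\varphi_{\tilde h}$ has mean $\lambda\cdot H\theta$ and variance at most $|\lambda|^2/(1-\epsilon)$. The omitted frequencies contribute at most $c_dN^{-d}+L_0^2N^{-2\beta}$, and $c_d\le1$. By (8),
$$
\mathbb E\operatorname{dist}(p_0,\mathcal S)^2\le\frac{(1+\epsilon)^{2\beta+1}}{1-\epsilon}\mathcal R+L_0^2N^{-2\beta}+\frac1N. \tag{19}
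$$

*Step 3: coefficient error.* Condition on the held-out indices and on the values of all other points. This fixes the basis. Let $Y$ be the number of held-out indices among $1,\dots,m_*$, and put $m_0=\lfloor Y/J\rfloor$.

Fix $e$ and $1\le m\le m_0$. Each group mean has bias at most $m_*^{-1/2}\le\sqrt{\ell/m}$ and variance at most $\ell/m$. By Chebyshev's inequality, it lies within $3\sqrt{\ell/m}$ of $\mu_e$ with probability at least $3/4$. Hoeffding's inequality then gives $\Pr(\mu_e\notin C_m)\le e^{-J/8}\le N^{-2}$. Also $\mu_e\in C_0$, since $\|p_0\|^2\le\ell$.

With probability at least $1-1/N$, the intervals $C_0,\dots,C_{m_0}$ therefore all contain $\mu_e$. In that case $\hat\mu_e\in C_{m_0}$, and
$$
(\hat\mu_e-\mu_e)^2\le\frac{36\ell}{\max\{m_0,1\}}\le\frac{72\ell J}{Y+1}.
$$
In every case the squared error is at most $4\ell$.

Since $Y$ is binomial with parameters $m_*$ and $\epsilon$, we have $\mathbb E(Y+1)^{-1}\le1/(\epsilon m_*)$. There are $O(\ell^2)$ blocks and $O(\ell^2)$ retained shells, so $\dim\mathcal S=O(\ell^4)$. The sum in (17) thus has expectation $O(\ell^7/m_*)$. Adding (19) proves (16). ∎

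## 4 Evaluation

The comparisons in this section are analytical. We report no simulations.

### 4.1 Comparison with Benchmark Bounds

**Corollary 5.** In the profile model with $d=1$ and $\beta=2$, the value $\mathcal R$ is at most (3) for every choice of $K$, $\alpha$ and $\sigma$.

*Proof.* Take $\kappa_i=\alpha_i\varphi_K(\sigma_i\omega)$. Then
$$
a_0-\sum_i\kappa_ia_i=\sum_i\alpha_i(a_0-a_i)+\sum_i\alpha_i\big(1-\varphi_K(\sigma_i\omega)\big)a_i .
$$
Since $|1-\varphi_K(t)|\le\mu_2t^2/2$, Minkowski's inequality and (6) give
$$
\mathcal R\le\sum_i\frac{\alpha_i^2\|K\|^2}{n_i\sigma_i}+\Big(\sum_{i\ge1}\alpha_i\Delta_i+\frac{\mu_2}2\sum_i\alpha_i\sigma_i^2L_i\Big)^2 .
$$
The bracket has $2T-1$ summands, so Cauchy–Schwarz bounds the right side by (3). ∎

Next, (5) yields the Sobolev version of the rate in [3]. It holds in all dimensions, for all batch sizes, and with no condition on consecutive ratios. Put $\zeta=2\beta/(2\beta+d)$.

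**Corollary 6.** Let $L_i\ge L_0=L$ and $0=\Delta_0\le\Delta_1\le\cdots<\infty$. In the profile model, and in the step model $\|p_i-p_{i-1}\|\le\Delta_i-\Delta_{i-1}$,
$$
\mathcal R\asymp r:=\min_i\big\{\Delta_i^2+L^{2d/(2\beta+d)}N_i^{-\zeta}\big\},
$$
with constants depending only on $\beta$ and $d$.

*Proof.* Use (6) with $\kappa_j=(n_j/N_i)\mathbf 1\{j\le i,\ |\omega|\le W\}$. This gives $\mathcal R\le\Delta_i^2+L^2W^{-2\beta}+c_dW^d/N_i$. Optimizing over $W$ and $i$ proves the upper bound.

For the lower bound, choose $W$ with $W^{2\beta}r/2=L^2$. Let $a_0$ be a constant multiple of $\mathbf 1\{|\omega|\le W\}$ with $\|a_0\|^2=r/2$. Then $a_i=a_0(1-\Delta_i/\sqrt{r/2})_+$ is admissible in both models. Let $k$ be the last index with $\Delta_k^2<r/2$. The definition of $r$ gives $N_k\le2W^d/r$. Hence $S(a)\le N_ka_0^2\le1/c_d$, and $\mathcal R\ge r/(2+2/c_d)$. ∎

**Remark 3.** The gain over (3) can be polynomial. Take $\Delta_i=0$ and $L_i=1$. Let the oldest batch have $T^2$ points and every other batch one point. For a fixed kernel, the minimum of (3) over weights and bandwidths is of order
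$$
\frac{T^{1/5}}{\sum_in_i^{4/5}}\asymp T^{-7/5}.
$$
Every shorter window gives order at least $T^{-4/5}$. By Corollary 6, $\mathcal R\asymp T^{-8/5}$.

### 4.2 Performance under Unknown Drift

**Corollary 7.** Fix $d$, $n\ge1$ and $\beta,L,B,c,\alpha>0$. Let $n_i=n$, $L_i\ge L_0=L$, $N\to\infty$ and $0\le\delta\le N^{-c}$. Consider densities bounded by $B$, under any one of the models
$$
\|p_i-p_0\|\le\delta i^\alpha,\qquad \|p_i-p_{i-1}\|\le\delta,\qquad \sum_i\|p_i-p_{i-1}\|^2\le\delta^2 .
$$
Then the minimax risk and the worst-case MISE of Algorithm 1 both equal $(1+o(1))\mathcal R$.

*Proof.* Set $\alpha=1$ in the second model and $\alpha=1/2$ in the third. Each model then implies $\|p_i-p_0\|\le\delta i^\alpha$, so
$$
1/m_*=O\big(N^{-1}+\delta^{2/(2\alpha+1)}\big).
$$
In each model we also have
$$
\mathcal R\asymp N^{-\zeta}+\delta^{2\zeta/(2\alpha+\zeta)}.
$$
For the first two, this is Corollary 6. For the third, the upper bound follows by inclusion in the first. The lower bound follows from Corollary 3 and from the case of no drift.

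Since $\zeta<\min\{1,2\beta\}$ and $2\zeta/(2\alpha+\zeta)<2/(2\alpha+1)$, the last two terms of (16) are $o(\mathcal R)$. Since $\mathcal R\to0$, Theorem 2 for bounded densities gives the matching lower bound. ∎

Algorithm 1 is not told $\beta$, $L$, $B$, $\alpha$, $\delta$, or which of the three models holds. The case $n=1$ is included.

## 5 Conclusion

We showed that (5) is both a finite-sample MISE bound for a sliding window estimator and the exact asymptotic minimax risk of dynamic density estimation. Once the kernel may depend on the age of the batch, no other method improves on the sliding window to first order. This holds uniformly over window lengths, batch sizes and the drift constraints of Assumption 2. It also covers the multivariate case left open in [1].

Several limitations remain. Theorem 2 gives no explicit speed for $\mathcal M/\mathcal R\to1$. Exact adaptation is proved only for bounded densities under step models and monotone profiles, and only when the remainder in (16) is negligible. The practical accuracy and run-time of Algorithm 1 have not been tested.
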